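\documentclass[a4paper]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\title{The total complexity of coresets for $k$-median clustering\\ under Hausdorff and Fr\'{e}chet distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\eps{\varepsilon}
\def\dist{\mathtt{d}}
\newcommand{\etal}{\textit{et~al.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Lay}{\mathcal{L}}
\newcommand{\cost}{\textsc{cost}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\makeatletter
\renewcommand\subparagraph{%
 \@startsection {subparagraph}{5}{\z@ }{3.25ex \@plus 1ex
 \@minus .2ex}{-1em}{\normalfont \normalsize \bfseries }}%
\makeatother

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

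\begin{abstract}
We bound the total number of points, rather than the number of objects, in a coreset for $k$-median clustering of point sets and polygonal curves. Let inputs have at most $m$ points and centers at most $l$ points, in a fixed dimension $d$, and put $s=\min\{m/l,\eps^{-d}\}$. Assume that $\eps$ is small and that $\eps^{-\delta}\le l\le m$ for some fixed $\delta>0$. Under the Hausdorff distance with $d\ge2$, the optimal number of points in the worst case is $\widetilde\Theta(kl^2s/\eps^2)$. The lower bound allows the coreset to consist of arbitrary point sets with positive weights. With negative weights, $\widetilde O(kl^2s^{1-2/d}/\eps^2)$ points suffice, and every data structure that approximates all clustering costs needs $\Omega(kl^2s^{1-2/d}/\eps^2)$ bits. Insisting on positive weights can therefore cost a factor of almost $\eps^{-2}$. Curves behave differently. In the same range of parameters, every data structure needs $\widetilde\Omega(klm/\eps^2)$ bits under the continuous Fr\'{e}chet distance, and also under the discrete one if $l$ is at least a suitable multiple of $\log m$. This holds on the real line, and matches the number of vertices in known coresets up to logarithmic factors.
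\end{abstract}

\section{Introduction}
\label{sec:intro}

We ask how much space it takes to summarize a $k$-median instance whose inputs are point sets or polygonal curves with at most $m$ points each, and whose centers have at most $l$ points each. Nath~\cite{Nath21} gave coresets for this problem whose size does not depend on the number of inputs, together with a lower bound of $\Omega(k/\eps)$ for coresets that are subsets of the input. That paper asks for tighter lower bounds, and points out that its own involves neither $m$ nor $l$. We give nearly tight bounds on the \emph{total complexity} of a coreset, which is the number of points summed over all its objects, and we drop the restriction to subsets.

Throughout, the dimension $d$ and a number $\delta\in(0,1]$ are fixed, hidden constants may depend on them, and
\[
s=\min\{m/l,\ \eps^{-d}\}.
\]
Results on the Hausdorff distance assume $d\ge2$. All our lower bounds assume
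\begin{equation}
\label{eq:range}
k\ge1,\qquad \eps\le\eps_0,\qquad l_0\le l\le m,\qquad m\ge\eps^{-\delta},
\end{equation}
where $\eps_0>0$ and $l_0$ depend only on $d$ and $\delta$. A tilde hides factors polylogarithmic in $kl/\eps$ and, for curves, in $m$. We prove the following.
\begin{enumerate}
\item Under the Hausdorff distance there are coresets of total complexity $O(kl^2s\,\eps^{-2}\log(kl/\eps))$ (Theorem~\ref{thm:upper}). On some instances every coreset has total complexity $\Omega(kl^2s\,\eps^{-2+\delta})$. If $l\ge\eps^{-\delta}$, this improves to $\Omega(kl^2s\,\eps^{-2}/\log(1/\eps))$ (Theorem~\ref{thm:positive}).
\item If negative weights are allowed, total complexity $\widetilde O(kl^2s^{1-2/d}\eps^{-2})$ suffices (Theorem~\ref{thm:upper}). No summary of any kind does much better, since $\Omega(kl^2s^{1-2/d}\eps^{-2})$ bits are necessary (Theorem~\ref{thm:bits}).
\item Under the continuous Fr\'{e}chet distance, $\Omega(klm/\eps^2)$ bits are necessary. Under the discrete Fr\'{e}chet distance, $\Omega(klm/(\eps^2\log m))$ bits are necessary if $l\ge l_0\log_2m$ (Theorem~\ref{thm:bits}). In both cases the coresets of Cohen-Addad \etal~\cite{CDRSS25} have optimal total complexity up to logarithmic factors (Corollary~\ref{cor:points}).
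\end{enumerate}

Total complexity determines both the memory that a coreset occupies and the time taken by a direct evaluation of a solution on it. It also exposes a difference between positive and negative weights. For example, take point sets in the plane, $k=1$, a large constant $l$, and no bound on $m$. Then a coreset with positive weights may need $\Omega(\eps^{-4+\delta})$ points, whereas $\widetilde O(\eps^{-2})$ points always suffice with weights of both signs. Some restriction such as~\eqref{eq:range} is unavoidable: for $k=l=m=1$ the problem is Euclidean $1$-median, which has coresets of $\widetilde O(1/\eps)$ points in fixed dimension~\cite{HHHW23}.

\subparagraph{Problem definition.}
An \textbf{object} is a nonempty finite point set or a polygonal curve in $\reals^d$; the points of a curve are its vertices. An instance is a finite collection $P$ of objects with at most $m$ points each. A \textbf{solution} is a set $C$ of at most $k$ objects, called centers, with at most $l$ points each. With $\mu$ the uniform distribution on $P$, its cost is
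\[
\cost(P,C)=\sum_{p\in P}\mu(p)\,\dist(p,C),\qquad\text{where }\dist(p,C)=\min_{Q\in C}\dist(p,Q).
\]
A \textbf{signed $\eps$-coreset} is a finite collection of objects $Z$ with real weights $\omega(Z)$ such that
\[
\sum_Z\omega(Z)\,\dist(Z,C)\in(1\pm\eps)\,\cost(P,C)\qquad\text{for every solution }C.
\]
It is an \textbf{$\eps$-coreset} if all weights are positive. Its objects need not belong to $P$, and may have any number of points.

An \textbf{$\eps$-sketch} is a bit string from which a decoder, with unlimited time but no access to $P$, finds $\cost(P,C)$ within a factor $1\pm\eps$ for every solution $C$. A randomized sketch must be correct for all $C$ simultaneously with probability at least $1/2$.

\subparagraph{Challenges and techniques.}
The upper bound comes from approximating each input set at a sequence of resolutions. Passing from one resolution to the next changes all distances only slightly, so the correction can be estimated from few samples. Fine resolutions have many points, but they are sampled rarely. Each correction is a difference of two distances, which is where negative weights arise.

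Our main task is to show that positive weights cannot imitate this. We build point sets that store bits as small displacements of grid points, and centers that read the conjunction of selected bits. Positivity then forces most of the weight of a coreset onto sets with many points. This alone is not enough. A few large sets could carry that weight, while many small sets correct their errors. Moreover, the sets are arbitrary and need not resemble any input. We therefore decode each set of the coreset into a short list of Fourier characters. We show that the characters of at least half of the inputs must appear on the lists of the \emph{large} sets.

\subparagraph{Related work.}
Driemel, Krivo\v{s}ija and Sohler~\cite{DKS16} introduced clustering of curves with centers of bounded complexity, and Nath and Taylor~\cite{NT20} treated point sets under the Hausdorff distance. The coresets of~\cite{Nath21} and of Buchin and Rohde~\cite{BR21} use sensitivity sampling~\cite{LS10,FL11}. After work of Braverman \etal~\cite{BCJKSTW22}, Cohen-Addad \etal~\cite{CDRSS25} reduced the number of curves to $\widetilde O(kdl\eps^{-2}\log m)$ for both Fr\'{e}chet distances; their method covers the Hausdorff distance too. Munteanu \etal~\cite{MRSS26} remove the dependence on $d$, and Driemel \etal~\cite{DHPSY26} remove the dependence on $m$ for the discrete Fr\'{e}chet distance on the line, each at a price in other parameters. Nearly tight lower bounds are known for general finite metrics, doubling metrics and high-dimensional Euclidean spaces~\cite{CLSS22,HHLX26}. These lower bounds count objects.

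Zhu \etal~\cite{ZTHH24} study the number of bits needed for Euclidean clustering. They show that for constant $k$ and high dimension, storing a coreset is essentially optimal. For a single curve, space lower bounds appear in~\cite{MMR19,DP20}. We know of no earlier lower bound, for point sets or for curves, that multiplies the number of objects by their complexity.

Several of our tools are borrowed. Sampling a telescoping sum is the idea of multilevel Monte Carlo~\cite{Gil08}. In clustering, Feldman and Langberg~\cite{FL11} subtract an approximate solution using negative weights. Braverman \etal~\cite{BFLSY17} telescope over grids for Euclidean $k$-median and then make the weights positive; Theorem~\ref{thm:positive} shows that such a last step must be expensive here. The encoding argument of Section~\ref{sec:bits} adapts the lower bound of Liberty, Mitzenmacher, Thaler and Ullman~\cite{LMTU16} for itemset frequency sketches, which itself draws on reconstruction attacks in data privacy. Section~\ref{sec:positive} uses the potential argument of Guruswami, H\aa stad, Sudan and Zuckerman~\cite{GHSZ02} for list decoding, and the triple convolution from the analysis of linearity testing~\cite{BCHKS96}. Our curve gadgets are variants of familiar zigzag~\cite{DKS16,DP20} and alternating-sign~\cite{BM16,Bla26} constructions.

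Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:gadgets} shows how to store bits in point sets and curves. Section~\ref{sec:upper} gives the algorithms. Sections~\ref{sec:positive} and~\ref{sec:bits} prove the lower bounds for coresets and for sketches. Three auxiliary proofs are in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

\subparagraph{Distances between point sets and curves.}
We write $\norm{\cdot}$ for the Euclidean norm, $e_1,\dots,e_d$ for the standard basis, and $[n]=\{1,\dots,n\}$. The \textbf{Hausdorff distance} $\dist_H(Z,Q)$ is the least $\rho$ such that every point of either set is within $\rho$ of a point of the other.

A traversal of two vertex sequences starts at the two first vertices, ends at the two last ones, and in each step advances by one vertex in one or both sequences. The \textbf{discrete Fr\'{e}chet distance} $\dist_{dF}$ is the minimum, over all traversals, of the largest distance between two paired vertices. The \textbf{continuous Fr\'{e}chet distance} $\dist_F$ is defined likewise, with two points that move continuously and monotonically along the curves.

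\subparagraph{Sampling differences of distances.}
The following lemma is a standard consequence of a pseudo-dimension bound. Its proof is in Section~\ref{app:sampling}.

\begin{lemma}
\label{lem:sampling}
Let $q$ be a distribution on finitely many triples $(Z,Z',\lambda)$, where $Z,Z'$ are sets of at most $m'$ points, $\lambda\ge0$, and $\lambda\,\dist_H(Z,Z')\le1$. For a solution $C$, let $g_C=\lambda\,(\dist_H(Z,C)-\dist_H(Z',C))$. Let $\eta,\pi\in(0,1)$. With probability at least $1-\pi$, the mean of $g_C$ over
$O\big(\eta^{-2}(kl\log(2klm')+\log(1/\pi))\big)$
independent samples is within $\eta$ of $\E_q\,g_C$ for every $C$.
\end{lemma}

\subparagraph{Fourier analysis.}
For $y,z\in\F_2^D$ let $\chi_z(y)=(-1)^{y\cdot z}$. For $f:\F_2^D\to\reals$ let $\widehat f(z)=\E_y f(y)\chi_z(y)$, with $y$ uniform. Parseval's identity says that $\sum_z\widehat f(z)^2=\E f^2$. We need sets of frequencies on which $\widehat f$ is controlled by $\E|f|$. The next lemma is proved in Section~\ref{app:frequencies}.

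\begin{lemma}
\label{lem:freq}
Let $\eps\le1/2$, $n\le\eps^{-2}$ and $D\ge10\log_2(1/\eps)$. For each of the following properties, there are distinct $z_1,\dots,z_n\in\F_2^D$ that have it.
\begin{enumerate}
\item[(i)] $\sum_i|\widehat f(z_i)|\le\sqrt{3n}\;\E|f|$ for every $f$ in the span of $\chi_{z_1},\dots,\chi_{z_n}$.
\item[(ii)] $\sum_i|\widehat f(z_i)|\le\sqrt{2nD}\;\E|f|+\eps\max|f|$ for every $f:\F_2^D\to\reals$.
\end{enumerate}
\end{lemma}

\section{Storing bits in point sets and curves}
\label{sec:gadgets}

In this section we assume~\eqref{eq:range}, and set
\[
r=\Big\lceil\frac{40}{\delta}\Big\rceil,\qquad
b=\Big\lceil\frac{10}{r}\log_2\frac1\eps\Big\rceil,\qquad
D=rb,\qquad
L=\Big\lfloor\frac{l}{12d(r+1)}\Big\rfloor,\qquad
\sigma_0=\Big\lceil\frac{2^b}{L}\Big\rceil.
\]
We split a vector $y\in\F_2^D$ into $r$ pieces $y^{(1)},\dots,y^{(r)}\in\F_2^b$. Note that $2^b\le2\eps^{-\delta/4}\le2m^{1/4}$. For large enough $l_0$ we have $L=\Theta(l)$, $L\ge2l^{1/4}$ and $L\lfloor m/l\rfloor\ge2m^{1/4}$. Hence
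\begin{equation}
\label{eq:sigma0}
\sigma_0\le\min\{m/l,\ 2\eps^{-\delta/4}\},\qquad\text{and}\qquad\sigma_0=1\ \text{ if }\ l\ge\eps^{-\delta}.
\end{equation}

\subparagraph{Point sets.}
Let $R=10d$ and $K=\{\pm Re_1,\dots,\pm Re_d\}$. For an integer $\sigma\ge1$ let
\[
\alpha(\sigma)=\frac{1}{8d\lceil\sigma^{1/d}\rceil}=\Theta(\sigma^{-1/d}).
\]
A \textbf{site} with $\sigma$ cells consists of an origin $o$ and $\sigma$ points, called \textbf{cells}, of the grid $o+4\alpha(\sigma)\{0,\dots,\lceil\sigma^{1/d}\rceil-1\}^d$. Each cell $c$ is within $1/2$ of $o$, and has \emph{amplitude} $\alpha_c=\alpha(\sigma)\le1/8$. We use $3(r+1)$ groups of $L$ sites each, with origins $10Re_1,20Re_1,\dots$. The number of cells per site may vary between groups, but it is at most $m/l$.

Given a bit $v_c$ for each cell, the \textbf{stored set} $O(v)$ consists of the point $0$, the points $o+K$ of every site, and the point $c+v_c\alpha_ce_1$ of every cell. We say that $c$ is \emph{on} if $v_c=1$, and \emph{off} otherwise.

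A center \emph{idles} at a site if its points there are $o+(K\cup\{0\})$. It \emph{probes} the cell $c$ of that site if its points there are $c+K$. A set $J$ of cells is \textbf{admissible} if it is nonempty and has at most one cell in each site. The center $Q_J$ contains the point $0$, probes the cells of $J$, and idles at the other sites. The centers $Q^+$ and $Q^-$ idle at all sites, and contain the point $e_1$ and $-e_1$, respectively, in place of $0$. There are at most $l/(4d)$ sites. So these centers have at most $1+3l/4\le l$ points, and stored sets have at most $1+l/2+m/4\le m$ points.

Call a finite set $Z$ \textbf{regular} if $\dist_H(Z,Q^+)\le3$. We must understand the centers $Q_J$ on all regular sets, because a coreset is free to use any of them.

\begin{lemma}
\label{lem:probe}
For every regular set $Z$ there are numbers $x_c(Z)$, one for each cell, such that
\begin{enumerate}
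\item[(i)] $\dist_H(Z,Q_J)=R-\min_{c\in J}x_c(Z)$ for every admissible $J$, and
\item[(ii)] $\frac12\min_{z\in Z}\norm{z-c}_\infty\le x_c(Z)\le4$.
\end{enumerate}
A stored set $O(v)$ is at distance exactly $1$ from both $Q^+$ and $Q^-$, and $x_c(O(v))=\alpha_cv_c$.
\end{lemma}

\begin{proof}
Let $\norm{u}\le4$. The squared distance from $c+u$ to the nearest point of $c+K$ is $R^2-2R\norm{u}_\infty+\norm{u}^2$. Also $\norm{u}^2\le4\sqrt d\,\norm{u}_\infty\le R\norm{u}_\infty$. Therefore
\begin{equation}
\label{eq:peak}
R-4\ \le\ \min_{q\in c+K}\norm{c+u-q}\ \le\ R-\tfrac12\norm{u}_\infty.
\end{equation}

Fix a site with origin $o$ and a cell $c$ in it. Let $Z_o$ be the set of points of $Z$ within $R+3$ of $o$. It is within Hausdorff distance $3$ of $o+(K\cup\{0\})$. Call its points within $3$ of $o$ \emph{inner}; there is at least one. Every other point of $Z_o$ is within $4$ of $c+K$, and every point of $c+K$ is within $4$ of $Z_o$. Since $R-4>4$, inequality~\eqref{eq:peak} shows that $\dist_H(Z_o,c+K)$ is the largest distance from an inner point to $c+K$. Define $x_c(Z)=R-\dist_H(Z_o,c+K)$. Then (ii) follows from~\eqref{eq:peak}.

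The parts of $Z$ and $Q_J$ at different sites, or at a site and near $0$, are more than $R$ apart. So $\dist_H(Z,Q_J)$ is the maximum of the Hausdorff distances between corresponding parts. The idle sites and the part near $0$ contribute at most $4$, and this proves (i).

A stored set contains $o+K$, and its inner points are within $5/8$ of $o$. Its distance to $Q^\pm$ is therefore $\norm{e_1}=1$. Its point $c+v_c\alpha_ce_1$ is at distance exactly $R-v_c\alpha_c$ from $c+K$. Every other inner point $z$ of that site has $\norm{z-c}_\infty\ge3\alpha_c$, so its distance is at most $R-\frac32\alpha_c$. Thus $x_c(O(v))=\alpha_cv_c$.
\end{proof}

\subparagraph{Memories.}
For sketches we need only the distances from the inputs, and then all three distances can be treated together. Consider $L$ \emph{label} cells, $r$ \emph{tables} of $2^b$ cells each, and $M$ \emph{payload} cells. A \emph{request} is a set $J$ made of any number of label cells, at most one cell from each table, and exactly one payload cell. An \textbf{$(M,\alpha,R)$-memory} assigns an object $O(v)$ with at most $m$ points to every setting $v$ of the cells, and a center $Q_J$ with at most $l$ points to every request $J$, so that
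\[
\dist(O(v),Q_J)=R-\alpha\prod_{c\in J}v_c.
\]

\begin{lemma}
\label{lem:memory}
The following memories exist.
\begin{enumerate}
\item[(i)] For $\dist_H$, an $(L\sigma,\alpha(\sigma),10d)$-memory for every integer $\sigma$ with $\sigma_0\le\sigma\le m/l$.
\item[(ii)] For $\dist_F$ on the line, an $(\lfloor m/4\rfloor,1,2)$-memory.
\item[(iii)] For $\dist_{dF}$ on the line, an $(\Omega(m/\log m),1,3)$-memory, if $l\ge l_0\log_2m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give every site $\sigma$ cells. Take one label cell from each site of one group. Use a further group for each table, which is possible because $L\sigma\ge2^b$, and one more for the payload. Keep all unused cells off. Every request is admissible, so Lemma~\ref{lem:probe} applies.

(ii) Number the cells $1,\dots,N$. All curves run from $0$ to $10(N+1)$. In between, $O(v)$ has the vertices $10c+1,\,10c-1$ for each $c$ with $v_c=1$, in increasing order of $c$. Likewise, $Q_J$ has the vertices $10c+2,\,10c-2$ for each $c\in J$. They have at most $2+2(L+r2^b+m/4)\le m$ and $2+2(L+r+1)\le l$ vertices.

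Cut both curves at the positions $10c\pm5$. A piece with a backward step of length $2$ is within distance $1$ of a straight piece, and also of a piece with a backward step of length $4$. The latter two pieces are within distance $2$ of each other. This gives $\dist_F(O(v),Q_J)\le2-\prod_{c\in J}v_c$.

Conversely, take a matching of the curves with largest distance $\rho<2$, and let $c\in J$. The vertex $10c+2$ is matched to a position $u\ge10c+2-\rho>10c$. Afterwards, $10c-2$ is matched to a position $u'\le10c-2+\rho<10c$. The curve $O(v)$ can cross $10c$ backwards only if $v_c=1$, and then $u-u'\le2$. Hence all cells of $J$ are on, and $\rho\ge1$.

(iii) Each curve is a concatenation of parts: one for each label cell, one for each table, and one for the payload. We describe the parts inside $[-4,4]$, and translate the $h$-th part by $20h$. Corresponding parts will be within distance $3$, so $\dist_{dF}$ is the maximum of their distances. It suffices to make this distance $3-v_c$ for a part that contains a cell $c\in J$, and at most $2$ for all other parts.

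For a label cell $c$, the part of $O(v)$ is the single vertex $v_c$. The part of $Q_J$ is the single vertex $3$ if $c\in J$, and $0$ otherwise.

Now consider a table or the payload. Let $w=\lceil\log_2m\rceil$, and name its cells by distinct strings $c_1\cdots c_w$ of bits. With $\bar c_i=1-c_i$, define a word of length $4w+4$ by
\[
W(c)=1100\ \ c_10\bar c_10\ \ c_20\bar c_20\ \cdots\ c_w0\bar c_w0.
\]
Let $T$ be the concatenation of the words of the cells that are on, followed by $4w+4$ zeros. The part of $O(v)$ has $i$-th vertex $(-1)^i(1+T_i)$. If $J$ has no cell here, the part of $Q_J$ is the single vertex $0$, at distance at most $2$. If $J$ contains the cell $c$, the part of $Q_J$ consists of $0$, then the vertices $(-1)^i(3+W(c)_i)$, and then $0$.

In this last case the distance is an integer, and it is at least $2$ because $Q_J$ has a vertex of absolute value $4$. Align $W(c)$ with any window of $T$ that starts at an odd position, and let the two zero vertices absorb the rest. This gives distance at most $3$. If $c$ is on, we can choose the window equal to $W(c)$ and get distance $2$.

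Conversely, suppose that the distance is $2$. Paired nonzero vertices then have the same sign. Since signs alternate in both curves, the nonzero vertices of $Q_J$ are paired one-to-one with consecutive vertices of $O(v)$. So some window of $T$ is coordinatewise at least $W(c)$. This window starts with $11$, and is therefore the word of a cell $c'$ that is on. Finally, $W(c')\ge W(c)$ forces $c'=c$.

With $M=\lfloor m/(16w)\rfloor$, the curves $O(v)$ and $Q_J$ have at most $L+(4w+4)(r2^b+M+r+1)\le m$ and $L+(r+1)(4w+6)\le l$ vertices.
\end{proof}

\subparagraph{From one center to $k$.}
All hard instances use $k$ \textbf{copies} of one of these constructions. The copies are translated along $e_1$ by multiples of an integer that is about ten times the diameter of the construction. For $\J=(J_1,\dots,J_k)$, the solution $C_\J$ has the center $Q_{J_a}$ in copy $a$. In this solution, an object $O(v)$ or a regular set of copy $a$ is served by the center of copy $a$.

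\section{Computing coresets and signed coresets}
\label{sec:upper}

In this section $\dist=\dist_H$, and~\eqref{eq:range} is not assumed. Let $A$ be a solution whose cost $\Delta$ is within a constant factor of optimal. For $p\in P$ let $p_0$ be a nearest center in $A$, and let $\rho(p)=\dist(p,p_0)$. For $a\in A$ let $\mu_a$ be the fraction of inputs with $p_0=a$, and discard centers with $\mu_a=0$. If $\Delta=0$, then $A$ with these weights is an exact coreset. So assume $\Delta>0$.

Let $H=\lceil\log_2(1/\eps)\rceil$. For $1\le h\le H$, let $p_h$ be a maximal subset of $p$ whose pairwise distances exceed $2^{-h}\rho(p)$. The set $p$ is covered by $l$ balls of radius $\rho(p)$. So maximality and a packing argument give, for $0\le h\le H$,
\begin{equation}
\label{eq:nets}
\dist(p,p_h)\le2^{-h}\rho(p),\qquad|p_h|=O(m_h),\qquad\text{where }m_h=l\min\{s,2^{hd}\}.
\end{equation}
Put $V=kl\log(kl/\eps)$. Split the error as $\eps=\sum_{h=1}^H\eps_h$, with $\eps_h$ proportional to $(4^{-h}m_h)^{1/3}$. Fig.~\ref{fig:alg} gives the algorithm for signed coresets.

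\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.85\textwidth}\small
\begin{tabbing}
\quad\=\qquad\=\qquad\=\kill
\textit{Input:} point sets $P$, a constant-factor solution $A$ of cost $\Delta>0$, and $\eps$\\
\>Output each $a\in A$ with weight $\mu_a$\\
\>For $h=1,\dots,H$, repeat $N_h=\Theta(4^{-h}V/\eps_h^2)$ times\\
\>\>Draw $p\in P$ with probability $\mu(p)\rho(p)/\Delta$\\
\>\>Output $p_h$ with weight $\Delta/(N_h\rho(p))$\\
\>\>Output $p_{h-1}$ with weight $-\Delta/(N_h\rho(p))$
\end{tabbing}
\end{minipage}}
\caption{Computing a signed $O(\eps)$-coreset under the Hausdorff distance.}
\label{fig:alg}
\end{figure}

\begin{theorem}
\label{thm:upper}
Let $d\ge2$, $k\ge1$, $1\le l\le m$ and $\eps\le1/2$. Under the Hausdorff distance, every instance has
\begin{enumerate}
\item[(i)] an $\eps$-coreset of total complexity $O(kl^2s\,\eps^{-2}\log(kl/\eps))$, and
\item[(ii)] a signed $\eps$-coreset of total complexity $O(kl^2s^{1-2/d}\eps^{-2}\log(kl/\eps))$, with an additional factor $\log^3(2s)$ if $d=2$. The absolute values of its weights sum to $O(\log(1/\eps))$.
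\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to achieve error $O(\eps)(\cost(P,C)+\Delta)$ and then rescale $\eps$. By~\eqref{eq:nets}, replacing every $p$ by $p_H$ changes each cost by at most $\eps\Delta$.

(i) Draw $N=\Theta(V/\eps^2)$ samples from the distribution
\[
q(p)=\frac{\mu(p)}2\Big(\frac{\rho(p)}{\Delta}+\frac1{|A|\,\mu_{p_0}}\Big).
\]
For each sample $p$, output $p_H$ with weight $\mu(p)/(Nq(p))$. The total complexity is $O(Nls)$, as required. To bound the error, write $\dist(p_H,C)$ as the sum of $\dist(p_0,C)$ and $\dist(p_H,C)-\dist(p_0,C)$.

A sample with $p_0=a$ has weight at most $2k\mu_a/N$. By the Chernoff bound, with probability at least $3/4$, the samples with $p_0=a$ have total weight in $(1\pm\eps)\mu_a$ for every $a$. The error in the first term is then at most $\eps\sum_a\mu_a\dist(a,C)\le\eps(\cost(P,C)+\Delta)$.

For the second term, apply Lemma~\ref{lem:sampling} to the triples $(p_H,p_0,\mu(p)/(4\Delta q(p)))$, with $\eta=\eps$ and $\pi=1/4$. Its hypothesis holds because $\dist(p_H,p_0)\le2\rho(p)$. The error is at most $4\eps\Delta$.

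(ii) We have
\[
\sum_p\mu(p)\dist(p_H,C)=\sum_{a\in A}\mu_a\dist(a,C)+\sum_{h=1}^H\sum_p\mu(p)\big(\dist(p_h,C)-\dist(p_{h-1},C)\big).
\]
Inputs with $\rho(p)=0$ contribute nothing to the last sum. For level $h$, apply Lemma~\ref{lem:sampling} to the triples $(p_h,p_{h-1},2^h/(3\rho(p)))$, drawn as in Fig.~\ref{fig:alg}, with $\eta=2^{h-1}\eps_h<1$ and $\pi=1/(4H)$. The $h$-th inner sum equals $3\cdot2^{-h}\Delta\,\E g_C$, and the algorithm replaces $\E g_C$ by the sample mean. So with probability at least $3/4$, the total error is at most $\frac32\sum_h\eps_h\Delta=\frac32\eps\Delta$.

The expected sum of the absolute weights is at most $1+2H$. By Markov's inequality, the sum is $O(H)$ with probability at least $3/4$. The total complexity is
\[
O\Big(kl+\sum_hN_hm_h\Big)=O\bigg(\frac V{\eps^2}\Big(\sum_h(4^{-h}m_h)^{1/3}\Big)^3\bigg).
\]
The numbers $4^{-h}m_h$ are at most $ls^{1-2/d}$, and they decrease geometrically once $2^{hd}\ge s$. Before that, they increase geometrically if $d\ge3$. If $d=2$, they are constant over these $O(\log(2s))$ levels. The bound follows.
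\end{proof}

\subparagraph{Running time and storage.}
A solution $A$ can be found as in~\cite{NT20}. Given $A$, the distances $\rho(p)$ take time $O(|P|klm)$, and the sets $p_h$ can be built greedily in time $O(m)$ per output point. Each construction succeeds with probability at least $1/2$.

Suppose that the input coordinates are integers of absolute value at most $\Phi$. Move each point of each center $a\in A$ to its nearest point in the input closest to $a$. This at most doubles the cost of $A$, and now all output points are input points. The numbers $|P|\mu_a$ and $\rho(p)^2$ are integers. Storing $\Delta$ with relative error $\eps$ changes any estimate by at most $\eps\sum_h3\cdot2^{-h}\Delta\le3\eps\Delta$. So the signed coreset gives a sketch with $O(\log(|P|\Phi kl/\eps))$ bits per point.

\section{Lower bound on the total complexity of a coreset}
\label{sec:positive}

We use the point sets of Section~\ref{sec:gadgets}, with $R=10d$. A set is now called regular if it is regular in one of the $k$ copies. If $Z$ is regular in copy $a$, let $x_\J(Z)=\min_{c\in J_a}x_c(Z)$. For a measure $\nu$ we write $\nu(f)=\int f\,d\nu$. We first show that the irregular sets of a coreset can be ignored.

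\begin{lemma}
\label{lem:regular}
Let $P$ consist of stored sets in the $k$ copies. Take an $\eps$-coreset of $P$, and let $\nu$ be the restriction of its weights to the regular sets. For all admissible $J_1,\dots,J_k$,
\[
|\nu(x_\J)-\mu(x_\J)|\le12R\eps.
\]
\end{lemma}

\begin{proof}
Sending all centers to infinity shows that the total weight of the coreset lies in $1\pm\eps$. Let $C^\pm$ be the solution with $Q^\pm$ in every copy. Both solutions have cost $1$. Every center of $C^+$ is at distance at least $2$ from every center of $C^-$. Hence
\[
\xi(Z)=\dist_H(Z,C^+)+\dist_H(Z,C^-)-2
\]
is nonnegative for every set $Z$, and $\omega(\xi)\le2(1+\eps)-2(1-\eps)=4\eps$.

An irregular set has $\xi(Z)>1$. Since the weights are positive, these sets have total weight at most $4\eps$, and so $|\nu(1)-1|\le5\eps$. Lemma~\ref{lem:probe} gives $\dist_H(Q^+,Q_J)\le R$. An irregular set therefore satisfies
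\[
\dist_H(Z,C_\J)\le\dist_H(Z,C^+)+R\le(R+3)\,\xi(Z).
\]
So the irregular sets contribute at most $4(R+3)\eps$ to the estimated cost of $C_\J$. By Lemma~\ref{lem:probe}, the regular sets contribute $R\nu(1)-\nu(x_\J)$, and the true cost is $R-\mu(x_\J)\le R$. It follows that $|\nu(x_\J)-\mu(x_\J)|\le R\eps+5R\eps+4(R+3)\eps\le12R\eps$.
\end{proof}

\begin{theorem}
\label{thm:positive}
Let $d\ge2$ and assume~\eqref{eq:range}. There is an instance under the Hausdorff distance for which every $\eps$-coreset has total complexity $\Omega(kl^2s\,\eps^{-2+\delta})$. If $l\ge\eps^{-\delta}$, every $\eps$-coreset of this instance contains $\Omega\big(kl/(\eps^2\log(1/\eps))\big)$ sets with $\Omega(ls)$ points each, and so has total complexity
\[
\Omega\Big(\frac{kl^2s}{\eps^2\log(1/\eps)}\Big).
\]
\end{theorem}

\begin{proof}
\textbf{The instance.} Put
\[
\alpha=\alpha(\sigma_0),\qquad\eta=\frac{12R\eps}{\alpha},\qquad\eta'=2(27^r+9)\eta,\qquad n=\Big\lfloor\frac1{512D\eta'^2}\Big\rfloor.
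\]
By~\eqref{eq:sigma0}, $\eta=\Theta(\eps\sigma_0^{1/d})=O(\eps^{3/4})$. So for small $\eps_0$ we have $64\eta\le\alpha(1)$ and $1\le n\le\eps^{-2}$. Let $\sigma_1$ be the largest integer with $\sigma_1\le s$ and $\alpha(\sigma_1)\ge64\eta$, and put $\beta=\alpha(\sigma_1)$. Then
\begin{equation}
\label{eq:sizes}
n=\Omega\Big(\frac1{\sigma_0\,\eps^2\log(1/\eps)}\Big),\qquad\sigma_1=\Omega(s/\sigma_0).
\end{equation}

One group of sites has $\sigma_1$ cells per site; we call them \emph{filler} cells. The other $3r+2$ groups have $\sigma_0$ cells per site. In one of them we choose a \emph{reference} cell $*$. In another we choose \emph{label} cells $1,\dots,L$, one per site. Each of the remaining $3r$ groups holds a \emph{table} $(g,t)\in[3]\times[r]$, whose $2^b$ cells are indexed by $u\in\F_2^b$.

Take $z_1,\dots,z_n$ from Lemma~\ref{lem:freq}(ii). A \emph{block} is a pair $B=(a,j)\in[k]\times[L]$. For every block $B=(a,j)$ and every $i\in[n]$, the instance has an input $(B,i)$. It is the stored set in copy $a$ in which exactly the following cells are on:
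\begin{itemize}
\item the reference cell;
\item all label cells except $j$;
\item in each table $(g,t)$, the cells $u$ with $u\cdot z_i^{(t)}=0$.
\end{itemize}
Thus $|P|=kLn$. Fix an $\eps$-coreset, and let $\nu$ be as in Lemma~\ref{lem:regular}. Call a regular set of the coreset \emph{large} if it has at least $L\sigma_1/2$ points, and \emph{small} otherwise. We will show that there are $\Omega(kLn)$ large sets.

\medskip\noindent
\textbf{Step 1: turning sets into bit vectors.}
A \emph{layer} of a regular set $Z$ is a pair $v=(Z,\theta)$ with $0\le\theta<x_*(Z)$. A cell $c$ is \emph{on} in this layer if $x_c(Z)>\theta$. Let $\bar\nu$ be the measure on layers obtained from $\nu$ and the measure $d\theta/\alpha$, and define $\bar\mu$ from $\mu$ in the same way. Then $\bar\mu$ is a probability measure, and every layer of an input shows exactly the bits stored in that input.

A \emph{conjunction} is specified by sets $J_1,\dots,J_k$, possibly empty, each consisting of label cells and at most one cell per table. Its value on a layer in copy $a$ is $1$ if all cells of $J_a$ are on, and $0$ otherwise. Its integral over $\theta\in[0,x_*(Z))$ is $\min_{c\in J_a\cup\{*\}}x_c(Z)$. So Lemma~\ref{lem:regular} gives
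\begin{equation}
\label{eq:conj}
|\bar\nu(\varphi)-\bar\mu(\varphi)|\le\eta\qquad\text{for every conjunction }\varphi.
\end{equation}
In particular, $\bar\nu(1)\le1+\eta\le2$.

\medskip\noindent
\textbf{Step 2: small sets have little measure.}
A filler cell $c$ is off in all inputs, so Lemma~\ref{lem:regular} gives $\nu(x_c)\le12R\eps$. The open cubes of side $4\beta$ centered at the $L\sigma_1$ filler cells of a copy are disjoint. A small set misses at least half of them, and by Lemma~\ref{lem:probe}(ii) it has $x_c\ge\beta$ for each cube that it misses. Averaging over $c$ shows that the small sets have total weight at most $24R\eps/\beta$. Since $x_*\le4$,
\begin{equation}
\label{eq:small}
\bar\nu(\text{layers of small sets})\le\frac4\alpha\cdot\frac{24R\eps}\beta=\frac{8\eta}\beta\le\frac18.
\end{equation}

\medskip\noindent
\textbf{Step 3: almost every layer belongs to one block.}
Let $I(v)\subseteq[L]$ be the set of label cells that are off in the layer $v$. For $S\subseteq[L]$, the indicator $[I\subseteq S]$ is a conjunction. Inputs have $|I|=1$, so~\eqref{eq:conj} gives $\bar\nu(I=\emptyset)\le\eta$. The indicator that $I$ meets both $S$ and its complement $S^c$ is
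\[
1-[I\subseteq S]-[I\subseteq S^c]+[I\subseteq\emptyset].
\]
It vanishes on the inputs, so its $\bar\nu$-integral is at most $4\eta$. If $|I|\ge2$, it equals $1$ for at least half of all sets $S$. Averaging over $S$, we obtain
\begin{equation}
\label{eq:oneblock}
\bar\nu(|I|\ne1)\le9\eta.
\end{equation}
For a block $B=(a,j)$, let $\Lay_B$ be the set of layers in copy $a$ with $I=\{j\}$. As $\theta$ grows, $I(Z,\theta)$ can only grow. Hence the layers of a single set $Z$ meet at most one $\Lay_B$.

\medskip\noindent
\textbf{Step 4: the coreset reproduces the Fourier coefficients of the blocks.}
For a layer $v$, let $v_{g,t}(u)$ be $+1$ if cell $u$ of table $(g,t)$ is on, and $-1$ otherwise. For $y\in\F_2^D$ define
\[
v_g(y)=\prod_{t=1}^rv_{g,t}(y^{(t)}),\qquad
F_v(y)=\E_{y_1,y_2}\,v_1(y_1)\,v_2(y_2)\,v_3(y+y_1+y_2).
\]
Then $|F_v|\le1$ and $\widehat{F_v}=\widehat{v_1}\,\widehat{v_2}\,\widehat{v_3}$. The Cauchy--Schwarz inequality and Parseval's identity give, for every nonempty $Y\subseteq\F_2^D$,
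\begin{equation}
\label{eq:triple}
\sum_{z\in Y}|\widehat{F_v}(z)|\le\max_{z\in Y}|\widehat{v_1}(z)|\le1.
\end{equation}
For a layer of the input $(B,i)$ we have $v_1=v_2=v_3=F_v=\chi_{z_i}$. Define the error of block $B$ by
\[
f_B(y)=\int_{\Lay_B}F_v(y)\,d\bar\nu(v)-\frac1{kLn}\sum_{i=1}^n\chi_{z_i}(y).
\]

Fix $y$ and a set $S$ of blocks, and let $S_a=\{j:(a,j)\in S\}$. Consider the function that equals $[I(v)\subseteq S_a]\,F_v(y)$ on the layers of copy $a$. Each of the $3r$ signs in a term of $F_v(y)$ has the form $2[c\text{ is on}]-1$, and these cells $c$ lie in different tables. So the function is a linear combination of conjunctions, and the absolute values of the coefficients sum to at most $27^r$. By~\eqref{eq:conj} and~\eqref{eq:oneblock},
\[
\Big|\sum_{B\in S}f_B(y)\Big|\le(27^r+9)\eta.
\]
Apply this to the blocks with $f_B(y)\ge0$ and to the remaining blocks. We get $\sum_B|f_B(y)|\le\eta'$ for every $y$. Also $\sum_B\max|f_B|\le\bar\nu(1)+1\le3$. Now apply Lemma~\ref{lem:freq}(ii) to each $f_B$ and add up. By the choice of $n$, and for $\eps\le1/48$,
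\begin{equation}
\label{eq:coefficients}
\sum_{B,i}\Big|\int_{\Lay_B}\widehat{F_v}(z_i)\,d\bar\nu(v)-\frac1{kLn}\Big|
=\sum_{B,i}|\widehat{f_B}(z_i)|\le\sqrt{2nD}\,\eta'+3\eps\le\frac18.
\end{equation}

\medskip\noindent
\textbf{Step 5: a large set accounts for few inputs.}
A large set $Z$ \emph{marks} the input $(B,i)$ if it has a layer $v\in\Lay_B$ with $|\widehat{v_1}(z_i)|>1/8$. We claim that $Z$ marks at most $256(32r+1)$ inputs.

Let $\phi(\theta)\in[0,r]$ be the sum, over the tables $(1,1),\dots,(1,r)$, of the fraction of cells that are off in $(Z,\theta)$. Sort the layers of $Z$ into at most $32r+1$ classes by the value of $\lfloor32\phi(\theta)\rfloor$, and choose a representative of each class. Cells only turn off as $\theta$ grows. So for two layers of one class, the functions $v_1$ differ on at most a $1/32$ fraction of $\F_2^D$, and their Fourier coefficients differ by at most $1/16$. If $Z$ marks $(B,i)$, some representative therefore has $|\widehat{v_1}(z_i)|>1/16$. By Parseval's identity, each representative has at most $256$ such frequencies. The $z_i$ are distinct, and $Z$ determines $B$ by Step~3. This proves the claim.

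Let $U$ be the set of inputs that no large set marks. By~\eqref{eq:coefficients},
\[
\frac{|U|}{kLn}\le\frac18+\sum_B\int_{\Lay_B}\ \sum_{i:(B,i)\in U}|\widehat{F_v}(z_i)|\;d\bar\nu(v).
\]
By~\eqref{eq:triple}, the integrand is at most $1$ on layers of small sets, and at most $1/8$ on layers of large sets. Using~\eqref{eq:small} and $\bar\nu(1)\le2$, the right-hand side is at most $\frac18+\frac18+\frac28=\frac12$.

So at least half of the inputs are marked, and there are $\Omega(kLn)$ large sets. Each has at least $L\sigma_1/2$ points. If $l\ge\eps^{-\delta}$, then $\sigma_0=1$, and~\eqref{eq:sizes} gives the second statement of the theorem. In general, \eqref{eq:sizes} gives total complexity $\Omega\big(kl^2s/(\sigma_0^2\eps^2\log(1/\eps))\big)$. Since $\sigma_0^2\le4\eps^{-\delta/2}$, the first statement follows.
\end{proof}

\section{Lower bound on the length of a sketch}
\label{sec:bits}

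We now replace the filler by a payload, and show that a sketch must remember a constant fraction of it. As in~\cite{LMTU16}, the labels select a collection of blocks, and the tables select a linear measurement of one payload cell across each block.

\begin{lemma}
\label{lem:encoding}
Assume~\eqref{eq:range}. Suppose that an $(M,\alpha,R)$-memory exists, where $R\ge1$ is a constant and $\kappa\eps\le\alpha\le1$ for $\kappa=64\cdot3^rR$. Then there is a family of instances on which any bit string that determines the costs of all solutions $C_\J$ up to additive error $2R\eps$ has worst-case length $\Omega(kLM\alpha^2/\eps^2)$. Here $\J$ ranges over the $k$-tuples of requests. The bound also holds for randomized encodings that succeed with probability at least $1/2$.
\end{lemma}

\begin{proof}
Let $n=\lfloor(\alpha/\kappa\eps)^2\rfloor$, so that $1\le n\le\eps^{-2}$. Take $z_1,\dots,z_n$ from Lemma~\ref{lem:freq}(i), and put $N=kLnM$. Let $X$ be an array of $N$ bits $X_{B,i,c}$, indexed by blocks $B=(a,j)\in[k]\times[L]$, indices $i\in[n]$, and payload cells $c$. The instance $P_X$ has one input $O(v)$ in copy $a$ for each pair $(B,i)$. In it, all label cells except $j$ are on, cell $u\in\F_2^b$ of table $t$ is on exactly when $u\cdot z_i^{(t)}=0$, and payload cell $c$ holds $X_{B,i,c}$.

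Suppose that one string is correct for both $P_X$ and $P_{X'}$. Then for every $\J$, the fraction of inputs in which all requested cells are on differs between the two instances by at most $4R\eps/\alpha$. Define
\[
f_{B,c}=\sum_i(X_{B,i,c}-X'_{B,i,c})\,\chi_{z_i}.
\]
Fix $y$, $c$ and a set $S$ of blocks. For an input $(B,i)$ in copy $a$, the indicator $[B\in S]$ is the product of its label bits $j$ with $(a,j)\notin S$. The sign $\chi_{z_i}(y)$ is the product over $t$ of $2[\text{cell }y^{(t)}\text{ of table }t\text{ is on}]-1$. So $[B\in S]\,\chi_{z_i}(y)\,X_{B,i,c}$ is a linear combination of the indicators of tuples of requests, and the absolute values of the coefficients sum to $3^r$. Hence
\[
\Big|\sum_{B\in S}f_{B,c}(y)\Big|\le kLn\cdot3^r\cdot\frac{4R\eps}\alpha.
\]
Splitting the blocks by the sign of $f_{B,c}(y)$ bounds $\sum_B|f_{B,c}(y)|$ by twice this amount. Lemma~\ref{lem:freq}(i) now gives
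\[
\norm{X-X'}_1\le\sqrt{3n}\sum_{B,c}\E|f_{B,c}|\le N\sqrt{3n}\cdot\frac{8\cdot3^rR\eps}\alpha\le\frac N4.
\]
A Hamming ball of radius $N/4$ contains at most $2^{0.82N}$ arrays, so no string is correct for more arrays than this. Fix the random choices so that the encoding succeeds on at least half of all arrays. It then uses at least $2^{0.18N-1}$ different strings, and one of them has length $\Omega(N)$.
\end{proof}

\begin{theorem}
\label{thm:bits}
Assume~\eqref{eq:range}. In the worst case, an $\eps$-sketch has length
\begin{enumerate}
\item[(i)] $\Omega(kl^2s^{1-2/d}/\eps^2)$ under the Hausdorff distance, for $d\ge2$;
\item[(ii)] $\Omega(klm/\eps^2)$ under the continuous Fr\'{e}chet distance, for $d\ge1$;
\item[(iii)] $\Omega(klm/(\eps^2\log m))$ under the discrete Fr\'{e}chet distance, for $d\ge1$ and $l\ge l_0\log_2m$.
\end{enumerate}
This holds for integer coordinates, with the coordinates and $|P|$ bounded by a polynomial in $kl/\eps$ in case (i), and by a polynomial in $km/\eps$ in the other cases.
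\end{theorem}

\begin{proof}
The solutions $C_\J$ have cost at most $R$, so an $\eps$-sketch has the accuracy required in Lemma~\ref{lem:encoding}. Parts (ii) and (iii) follow from the corresponding parts of Lemma~\ref{lem:memory}.

For (i), let $\sigma$ be the largest integer with $\sigma\le s$ and $\alpha(\sigma)\ge\kappa\eps$. By~\eqref{eq:sigma0}, $\sigma_0$ satisfies both conditions when $\eps_0$ is small. So $\sigma\ge\sigma_0$, and $\sigma=\Theta(s)$. The memory of Lemma~\ref{lem:memory}(i) has $M\alpha^2=\Theta(ls^{1-2/d})$, which gives the bound. Scaling by the integer $1/\alpha(\sigma)\le1/\eps$ makes all coordinates integers.
\end{proof}

Coresets may use arbitrary real numbers, but these can be rounded. This gives the following corollary, proved in Section~\ref{app:rounding}.

\begin{corollary}
\label{cor:points}
Assume~\eqref{eq:range}.
\begin{enumerate}
\item[(i)] Let $d\ge2$ and $W\ge1$. Under the Hausdorff distance, signed $\eps$-coresets with $\sum_Z|\omega(Z)|\le W$ have worst-case total complexity $\Omega\big(kl^2s^{1-2/d}/(\eps^2\log(klW/\eps))\big)$.
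\item[(ii)] Under the continuous Fr\'{e}chet distance, and under the discrete one if $l\ge l_0\log_2m$, $\eps$-coresets have worst-case total complexity $\widetilde\Omega(klm/\eps^2)$.
\end{enumerate}
\end{corollary}

By (i), Theorem~\ref{thm:upper}(ii) is optimal up to logarithmic factors among signed coresets with polynomially bounded weights. The coresets of~\cite{CDRSS25} consist of $\widetilde O(kl/\eps^2)$ curves with at most $m$ vertices each, so (ii) is tight up to logarithmic factors too.

\section{Conclusion}
\label{sec:conclusion}

For small $\eps$, fixed $d\ge2$ and $\eps^{-\delta}\le l\le m$, we have determined up to logarithmic factors how many points a coreset needs under the Hausdorff distance, and how many bits an arbitrary summary of a polynomially bounded integer input needs. The two answers differ by a factor of $s^{2/d}$, which can be as large as $\eps^{-2}$. Negative weights are enough to close this gap. Under the continuous Fr\'{e}chet distance, no summary gains more than logarithmic factors over known coresets.

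Three questions remain. For constant $l$, the exponent of $1/\eps$ in Theorem~\ref{thm:positive} meets the upper bound only as $l$ grows; what is the exact exponent for a given $l$? What is the optimal total complexity under the discrete Fr\'{e}chet distance when $l$ is much smaller than $\log m$? Finally, can weights of unbounded magnitude beat the bound of Corollary~\ref{cor:points}(i)?

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:sampling}}
\label{app:sampling}

We use two known results. First, $N$ real polynomials of bounded degree in $t$ variables have at most $(O(N))^t$ sign patterns~\cite[Theorem 6.2.1]{Mat02}. Second, the \emph{pseudo-dimension} of a family of functions is the largest $n$ for which there are arguments $x_1,\dots,x_n$ and thresholds $\theta_1,\dots,\theta_n$ such that the comparisons $g(x_i)>\theta_i$ have all $2^n$ outcomes as $g$ ranges over the family. If the functions take values in $[-1,1]$ and the pseudo-dimension is $V$, then $O(\eta^{-2}(V+\log(1/\pi)))$ samples estimate all their means within $\eta$ with probability at least $1-\pi$~\cite{LLS01}.

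The triangle inequality gives $|g_C|\le1$, so it remains to bound the pseudo-dimension. Describe $C$ by $dkl$ real variables, repeating points and centers if necessary. Fix a triple and a threshold $\theta$; we may assume $\lambda>0$. There are at most $2klm'$ squared distances between a point of $Z\cup Z'$ and a point of a center. The signs of their pairwise differences identify two of them, $u$ and $v$, with $g_C=\lambda(\sqrt u-\sqrt v)$.

For $\tau\ge0$, the sign of $\sqrt u-\sqrt v-\tau$ is determined by the signs of $u-v-\tau^2$ and $(u-v-\tau^2)^2-4\tau^2v$. For $\tau<0$, exchange $u$ and $v$. Taking $\tau=\theta/\lambda$, the comparison $g_C>\theta$ is determined by the signs of $O((klm')^2)$ polynomials of degree at most $4$. If $n$ comparisons have all outcomes, then $2^n\le(O(n(klm')^2))^{dkl}$. Hence $n=O(kl\log(2klm'))$. \qed

\subsection{Proof of Lemma~\ref{lem:freq}}
\label{app:frequencies}

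(i) Choose each $z_i$ different from all sums of three earlier vectors, repetitions allowed. This is possible because $n^3<2^D$. The vectors are then distinct, and a sum of four of them vanishes only if they are equal in pairs. For $f$ in the span of their characters, this gives $\E f^4\le3(\E f^2)^2$. By H\"older's inequality, $(\E f^2)^3\le(\E|f|)^2\,\E f^4$, and so $\E f^2\le3(\E|f|)^2$. Finally, $\sum_i|\widehat f(z_i)|\le\sqrt{n\,\E f^2}$.

\medskip\noindent
(ii) We follow the potential argument of~\cite{GHSZ02}. Let $D_0=\lceil6\log_2(1/\eps)\rceil$, so that $D-D_0\ge\max\{1,\log_2n\}$. For $\xi\in\{\pm1\}^n$, let $\psi_0(\xi)=2$ if $|\sum_i\xi_i|>\sqrt{2nD}$, and $\psi_0(\xi)=1$ otherwise. For uniform $\xi$, Hoeffding's inequality gives $\E\psi_0\le1+2e^{-D}\le1+2^{-D_0}$.

For $t=1,\dots,D_0$ we choose $w_t\in\{\pm1\}^n$ and set $\psi_t(\xi)=\psi_{t-1}(\xi)\,\psi_{t-1}(\xi w_t)$, where vectors are multiplied coordinatewise. The average of $\E_\xi\psi_t$ over all choices of $w_t$ is $(\E\psi_{t-1})^2$. Choose $w_t$ so that $\E_\xi\psi_t$ is at most this average. Then $\E\psi_{D_0}\le(1+2^{-D_0})^{2^{D_0}}\le e$, and therefore $\psi_{D_0}(\xi)\le e\,2^n$ for every $\xi$.

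Define $z_i'\in\F_2^{D_0}$ by $(-1)^{z'_{i,t}}=w_{t,i}$. The number $\log_2\psi_{D_0}(\xi)$ counts the vectors $y'\in\F_2^{D_0}$ with $|\sum_i\xi_i\chi_{z_i'}(y')|>\sqrt{2nD}$. So for every $\xi$ there are at most $n+1$ of them.

Extend the $z_i'$ to distinct vectors $z_i\in\F_2^D$, using the remaining $D-D_0$ coordinates. Fixing these coordinates of $y$ only changes the signs $\xi_i$. So for every $\xi$, the inequality $|\sum_i\xi_i\chi_{z_i}(y)|\le\sqrt{2nD}$ fails for at most a fraction $(n+1)2^{-D_0}$ of all $y\in\F_2^D$. Given $f$, choose $\xi_i$ with $\xi_i\widehat f(z_i)=|\widehat f(z_i)|$. Then
\[
\sum_i|\widehat f(z_i)|=\E_y\Big[f(y)\sum_i\xi_i\chi_{z_i}(y)\Big]\le\sqrt{2nD}\;\E|f|+n(n+1)2^{-D_0}\max|f|,
\]
and $n(n+1)2^{-D_0}\le2\eps^2\le\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:points}}
\label{app:rounding}

Take the instances of Lemma~\ref{lem:encoding} for the memories used in Theorem~\ref{thm:bits}, before scaling. Suppose that each has a coreset of the stated kind with total complexity at most $T$. We may assume that $T\le kl^2\eps^{-d-2}$ in (i) and $T\le klm/\eps^2$ in (ii), since otherwise there is nothing to prove. We encode the coreset with a logarithmic number of bits per point, changing its estimate for each $C_\J$ by at most $R\eps$. Lemma~\ref{lem:encoding} then gives the bound on $T$.

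Fix one of the solutions $C_\J$ and call it $C_0$. Let $\tau(Z)=\dist(Z,C_0)$. Any two centers $Q_J$ of one copy are within $R$ of a common input. Hence
\[
|\dist(Z,C_\J)-\tau(Z)|\le2R\qquad\text{for all objects $Z$ and all }\J.
\]
Moreover, $\sum_Z\omega(Z)\tau(Z)\in[0,2R]$, because this sum estimates the cost of $C_0$.

\medskip\noindent
(i) Let $\gamma=\eps/(10W)$. Let $\psi$ be the nondecreasing function that clips its argument to $[-2R,2R]$ and then rounds it down to a multiple of $\gamma$. Let $G$ be the set of all points of centers in the solutions $C_\J$; then $|G|=O(kls)$.

The distance $\dist_H(Z,C_\J)$ is obtained by taking maxima and minima of numbers $\norm{z-q}$ with $z\in Z$ and $q\in G$. So $\psi(\dist_H(Z,C_\J)-\tau(Z))$ is determined by the rows
\[
\big(\psi(\norm{z-q}-\tau(Z))\big)_{q\in G},\qquad z\in Z.
\]
A row is determined by the signs of the polynomials $\tau+j\gamma$ and $\norm{z-q}^2-(\tau+j\gamma)^2$ in the $d+1$ variables $(z,\tau)$, where $q\in G$ and $j$ is an integer with $|j|\le2R/\gamma$. By the bound on sign patterns in Section~\ref{app:sampling}, there are $(|G|/\gamma)^{O(1)}$ possible rows.

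Store the row of every point, every weight to precision $\gamma/T$, and the number $\sum_Z\omega(Z)\tau(Z)$ to precision $\gamma$. This takes $O(T\log(klW/\eps))$ bits. It determines each estimate within $\gamma(W+2R+2)\le R\eps$.

\medskip\noindent
(ii) The weights are now positive, and they sum to at most $2$, as we see by sending the centers to infinity. Let $\Lambda=12R/\eps$. The curves with $\tau(Z)>\Lambda$ have total weight at most $2R/\Lambda=\eps/6$. So their contribution to the estimate for $C_\J$ is within $R\eps/3$ of their contribution for $C_0$. Store the latter number to precision $\eps/6$.

The other curves have coordinates bounded by a polynomial in $km/\eps$. Round their vertices to a grid, moving each by at most $\eps/12$, and round their weights to precision $\eps/(12T\Lambda)$. These curves remain within distance $2\Lambda$ of every $C_\J$, so each of the two roundings changes an estimate by at most $\eps/6$. The total change is at most $R\eps$, and the encoding has $O(T\log(km/\eps))$ bits. \qed

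\end{document}
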